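\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximate neighborhoods of hidden Markov sequences with
positive emissions: size and estimation without mixing}
\author{Claude}
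\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable range Markov random fields describe each marker of a SNP map
through a two-sided neighborhood. The usual models for such data are
hidden Markov, and in general have only approximate neighborhoods. We
determine, up to logarithmic factors, how long these can be and how many
individuals are needed to find them. We assume a fixed number of hidden
states and emission probabilities bounded below. The transitions are
arbitrary and may change from site to site. On average over the sites,
the information about a marker that lies beyond distance $L$ is at most
$(\log L)^{O(1)}/L$. The power of the logarithm must grow with the number
of states. From $n$ individuals, the two-sided conditional probabilities
can be estimated with average squared error $(\log n)^{O(1)}/n$, whatever
the number of sites. At most sites, the radius needed for precision $\eps$
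can be found, up to constant factors in the radius and the precision, from
$\eps^{-1}(\log(1/\eps))^{O(1)}$ individuals. The estimators are not claimed
to be computationally efficient. The main tool is a reverse Poincar\'e
inequality: the sum of the influences of all observations on a posterior
probability of the end states is at most a polylogarithmic multiple of its
variance, up to a negligible term.
\end{abstract}

\section{Introduction}

\citet{bianchi} proposed to describe linkage disequilibrium by an
inhomogeneous Markov random field. Each SNP (single nucleotide
polymorphism) has its own basic neighborhood, an interval that makes it
conditionally independent of the rest of the genome. They proved that
penalized likelihood finds this interval as the number of individuals
grows, and they asked how large a sample is needed for a given precision.

The standard models for SNP data, however, are hidden Markov
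\citep{li,scheet}. They have in general no exact neighborhood short of the
whole chromosome, so the first question is how long a neighborhood must be
to reach a given precision. Mixing bounds give no uniform answer, because
recombination between adjacent markers varies along the genome and can be
arbitrarily rare. The second question is whether long neighborhoods can be
found at all. A criterion based on counting words cannot select one much
longer than the logarithm of the sample size.

In this paper we answer both questions, up to logarithmic factors, when
the number of hidden states is fixed and the emission probabilities are
bounded below, as they are in the presence of genotyping error. Nothing is
assumed about the transitions. We show that, on average over the sites,
two-sided neighborhoods are almost as accurate as one-sided memories of
comparable length. This gives the error $(\log L)^{O(1)}/L$ at radius $L$.
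We then show that the conditional law of a site given all the others can be
estimated at nearly the parametric rate, again on average over the sites.
About $1/\eps$ individuals suffice to find most neighborhoods of precision
$\eps$ up to constant factors. Neither the number of sites nor the length
of the neighborhoods enters this sample size. The same conditional laws
are used to impute genotypes, and the error in them governs the validity
of knockoff tests of association \citep{sesia,barber}.

Estimators of two-sided neighborhoods were studied by \citet{csiszar} and
\citet{locherbach}. \citet{cassandro} found random neighborhoods in
partially observed Ising fields. For hidden Markov models, the classical
rates of forgetting depend on mixing constants \citep{cappe}, and
\citet{vanhandel} obtained stability without a rate from ergodicity and
positive emissions. The results closest to ours need no mixing but are
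one-sided. \citet{sharan} showed that the last $L$ symbols predict the
next one with average excess loss $(\log K)/L$ when there are $K$ hidden
states. \citet{han} obtained nearly parametric prediction risk for
homogeneous models. Both rely on the chain rule for entropy, which has no
two-sided counterpart. Indeed the two-sided approximation is false if
emission probabilities may vanish. We know of no earlier two-sided bound
of order $L^{-1+o(1)}$ that is uniform in the transitions.

Our proof freezes most of the observations and shows that the rank of the
remaining model drops. This plan is borrowed from the random restrictions
that reduce the width of branching programs \citep{brody,steinberger}.
Those results do not apply here, since a Bayes filter has a continuum of
states and its input is dependent. We measure progress by a determinant
in the bases of \citet{lewis}. Exterior powers play a similar role for
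quantum trajectories in \citet{benoist}.

Section~\ref{sec:model} defines approximate neighborhoods and states the
results on their size. Section~\ref{sec:snp} gives the estimators and the
sample size. The reverse Poincar\'e inequality is proved in
Section~\ref{sec:proof}, and its consequences in Section~\ref{sec:rest}.

\section{Neighborhoods of hidden Markov sequences}\label{sec:model}

Let $A$ be a finite alphabet with at least two letters. Let
$S_0,\dots,S_N$ be a Markov chain with $K\ge2$ states, any initial law and
any transition matrices $T_1,\dots,T_N$. Given this chain, the letters
$X_1,\dots,X_N$ are independent, and $X_i$ has the \emph{emission law}
$\kappa_i(\cdot\mid S_{i-1},S_i)$. We write $\HH_N(K,\alpha)$ for the class
of these models in which every emission probability is at least
$\alpha>0$. The letters in an interval again follow such a model. This
remains true given observations outside the interval, or given the hidden
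states at its two ends.

Throughout, $b$ is a constant depending only on $K$, and $c,C$ are positive
constants depending only on $K$ and $\alpha$. Their values may change from
line to line. Logarithms are natural, and $|\cdot|$ is the Euclidean norm
of a vector or matrix. Intervals are intersected with $[1,N]$, and $X_{-B}$
denotes the letters outside $B$. For an interval $J\ni i$ put
\[
 p_i^J=\P(X_i=\cdot\mid X_{J\setminus\{i\}}),\qquad
 p_i=\P(X_i=\cdot\mid X_{-i}).
\]

\begin{definition}
The \emph{defect} of $J$ at site $i$ and the \emph{range of precision}
$\eps$ are
\[
 d_i(J)=\E|p_i-p_i^J|^2,\qquad
 R_i(\eps)=\min\{L\ge0: d_i([i-L,i+L])\le\eps\}.
\]
\end{definition}

The defect decreases as $J$ grows, and it vanishes exactly when $J$
contains the basic neighborhood of $i$. All entries of $p_i^J$ are at least
$\alpha$. Hence Pinsker's inequality and the chi-square bound compare the
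defect with conditional mutual information:
\begin{equation}\label{eq:cmi}
 \tfrac12d_i(J)\le I(X_i;X_{-J}\mid X_{J\setminus\{i\}})\le d_i(J)/\alpha .
\end{equation}
The average two-sided and one-sided errors at range $L\ge1$ are
\[
 \bar d(L)=\frac1N\sum_{i=1}^N d_i([i-L,i+L]),\qquad
 \bar e(L)=\frac1N\sum_{i=1}^N e_i(L),
\]
where $e_i(L)=I(X_i;X_{1:i-L-1}\mid X_{i-L:i-1})$.

\begin{theorem}\label{thm:size}
Parts \textup{(a)} and \textup{(b)} hold for every $N$ and every model in
$\HH_N(K,\alpha)$.
\begin{enumerate}
\item[\textup{(a)}] If $0<\eps\le1/2$ and $\bar e(L)\le\eps$, then
$\bar d(4L)\le C\eps\log^b(1/\eps)$.
\item[\textup{(b)}] For every $L\ge2$, $\bar d(L)\le C(\log L)^b/L$.
\item[\textup{(c)}] Let $|A|=2$, $\alpha<1/2$ and $K\ge2\cdot4^k$, with
$k\ge0$ an integer. For every large $L$ there is a model in
$\HH_{2L+1}(K,\alpha)$ with $\bar d(L)\ge c(\log L)^k/L$.
\end{enumerate}
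\end{theorem}

\begin{remark}
The bound on the emissions cannot be dropped. The uniform law on binary
words of even parity has two hidden states and $\bar e(L)\le(\log2)/N$, yet
$\bar d(L)=1/2$ whenever $2L+1<N$. The average over sites is also needed,
since two noisy copies of one hidden bit can lie at any distance.
\end{remark}

The upper bounds come from the following inequality.

\begin{theorem}\label{thm:main}
Take a model in $\HH_N(K,\alpha)$ and a function $\psi$ with values in
$[0,1]$. Put
\begin{equation}\label{eq:G}
 f=\E[\psi(S_0,S_N)\mid X_{1:N}],\qquad
 G=\sum_{i=1}^N\Var(f\mid X_{-i}).
\end{equation}
For every $0<\eps<1$, with $\Gamma=C\log^b(2N/\eps)$,
\[
 \E G\le\Gamma\Var f+\eps
 \qquad\text{and}\qquad \E(G-\Gamma)_+\le\eps .
\]
\end{theorem}

In the parity example, with $S_0$ uniform, the transitions $S_i=S_{i-1}+X_i$
modulo $2$ and $\psi=\one\{S_0=S_N\}$, the sum $G$ equals $N/4$. The theorem
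says that positive emissions reduce this to a power of $\log N$, however
the transitions are chosen.

\section{Estimating the neighborhoods in a SNP map}\label{sec:snp}

Suppose that $2n$ independent individuals, $n\ge2$, are genotyped at $N$
markers. Their common law $P$ belongs to $\HH_N(K,\alpha)$, and only $K$ and
$\alpha$ are known. We write $P_B$ for the marginal on an interval $B$, and
$h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

Divide the sites into dyadic intervals of length $2^k$. Let $J_k(i)$ be the
union of the one containing $i$ and its two neighbors. These windows
increase with $k$, and
\begin{equation}\label{eq:windows}
 [i-2^k,i+2^k]\subset J_k(i)\subset[i-2^{k+1},i+2^{k+1}].
\end{equation}
Let $\mathcal T(J)$ consist of $J$ and the intervals obtained by halving it
repeatedly, down to single sites. Put $k_*=\lfloor\log_2n\rfloor$.

For each interval $B$ with $|B|\le3n$, rounding the parameters gives an
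$n^{-2}$-net in total variation for the models on $B$, with at most
$n^{C|B|}$ elements. Let $\tilde Q_B$ maximize over this net the likelihood
of the first $n$ individuals. The estimator looks for one model that agrees
with these fits at all scales.

\begin{definition}
For each window $J=J_k(i)$ with $0\le k\le k_*$, let $\hat Q^J$ minimize
\[
 \sum_{B\in\mathcal T(J)}h^2(Q_B,\tilde Q_B)
\]
over the models in $\HH_{|J|}(K,\alpha)$ whose initial and transition
probabilities are at least $1/(Kn^2)$. Put
$\hat p_i^{\,k}=\hat Q^J(X_i=\cdot\mid X_{J\setminus\{i\}})$ and
$\hat p_i=\hat p_i^{\,k_*}$. Let $\hat d_i^{\,k}$ be the mean of
$|\hat p_i^{\,k}-\hat p_i|^2$ over the last $n$ individuals. The
\emph{empirical range} of precision $\eps$ is
\[
 \hat R_i(\eps)=\min\{2^{k+1}:\ 0\le k\le k_*,\ \hat d_i^{\,k}\le\eps\}.
\]
\end{definition}

\begin{theorem}\label{thm:est}
For every $N$ and every $P\in\HH_N(K,\alpha)$,
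\begin{equation}\label{eq:risk}
 \frac1N\sum_{i=1}^N\E|\hat p_i-p_i|^2\le\frac{C\log^bn}{n},
\end{equation}
where both conditional laws are evaluated on a new individual. For every
$\eps>0$, the expected fraction of sites at which
\begin{equation}\label{eq:range}
 R_i(4\eps)\le\hat R_i(\eps)\le4R_i(\eps/4)+2
\end{equation}
fails is at most $C(\log n)^b/(n\eps)$.
\end{theorem}

\begin{remark}
The rate $1/n$ and the sample size $1/\eps$ are optimal up to logarithms.
Let $A=\{-1,1\}$, $\alpha<1/2$, $N=4$ and $\eps$ be small. Compare the
uniform law with the law $(1+3\sqrt\eps\,x_1x_4)/16$. Both have two hidden
states, and their Kullback--Leibler divergence is at most $9\eps$. For
$n\le c/\eps$ the two samples are therefore within $1/2$ in total variation.
At sites $1$ and $4$, \eqref{eq:range} requires a radius at most $2$ under
the first law and at least $3$ under the second. Under one of them, any
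estimator fails on an expected fraction at least $1/8$ of the sites. The
same pair with $\eps=c/n$ gives the lower bound $c/n$ for the risk in
\eqref{eq:risk}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof is an induction in which blocks of sites become single sites. We
therefore allow each site to have its own finite alphabet, of any size. In
this section constants depend only on $K$, except in the last paragraph.
The transfer matrices are
\[
 M_i(a)_{ss'}=T_i(s,s')\,\kappa_i(a\mid s,s'),
\]
and $M_B(x)$ is their ordered product along a word $x$ on an interval $B$.

\begin{definition}
A family of laws on a finite set is \emph{$\Lambda$-regular} if
\[
 |\mu(a)|\le\Lambda\|\mu\|_1\,\kappa(a)
\]
for every letter $a$, every $\kappa$ in the family and every signed measure
$\mu$ in its linear span. A model has \emph{type} $(r,\Lambda)$ if the
emission laws at each site are $\Lambda$-regular and, for each $i<N$, the
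rows of all the matrices $M_i(a)$ lie in one subspace $V_i\subset\R^K$ of
dimension $r$.
\end{definition}

Regularity passes to the convex hull of the family. The laws in a regular
family have a common support, and we discard the other letters. A model in
$\HH_N(K,\alpha)$ has type $(K,1/\alpha)$.

\begin{proposition}\label{prop:ind}
For each $1\le r\le K$ there is $b_r$ with the following property. Take a
model of type $(r,\Lambda)$ with $\Lambda\ge2$, a number $q\ge2$, and put
$\Gamma=(\Lambda q)^{b_r}$. The variables in \eqref{eq:G} satisfy
\[
 \E(G-\theta\Gamma)_+\le\Gamma\bigl[(1-\theta)\Var f+N^2e^{-q}\bigr],
 \qquad\theta\in\{0,1\}.
\]
\end{proposition}

Fix such a model and such a $q$. We call a number \emph{moderate} if it is
at most $(\Lambda q)^C$. The sites $2,\dots,N-1$ are called
\emph{interior}.

\subsection{The weight of a site}

For an $r\times K$ matrix $F$, let $\|F\|_\circ$ be the sum of the Euclidean
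norms of its columns. For an $r\times r$ matrix $U$, let $\|U\|_*$ be the
mean of its singular values. Equivalently, $\|U\|_*$ is the maximum of
$\tr(O^{\mathsf T}U)/r$ over orthogonal $O$. The first lemma is due to
\citet{lewis}. Its proof is short, so we give it.

\begin{lemma}\label{lem:lewis}
There is a matrix $F_i$ whose rows form a basis of $V_i$, such that
$\|F_i\|_\circ=1$ and $\|U\|_*\le\|UF_i\|_\circ$ for all $U$. In particular
$|y|/r\le\|yF_i\|_1\le|y|$ for every row vector $y$.
\end{lemma}

\begin{proof}
Among the bases with $\|F\|_\circ=1$, choose one spanning the largest
volume. Then $|\det U|\le\|UF\|_\circ^r$ for all $U$. Hence
$\det(\Id+tU)\le(1+t\|UF\|_\circ)^r$, and $t\downarrow0$ gives
$\tr U\le r\|UF\|_\circ$. Replacing $U$ by $O^{\mathsf T}U$ does not change
the right side. For the last claim take $U$ with a single nonzero row.
\end{proof}

Let $i$ be interior. The space $V_{i-1}$ contains a probability vector
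$\pi$, for instance a row of $T_{i-1}$. Put $\nu_i(a)=\pi M_i(a)\one$. This
is a mixture of emission laws. So every emission law has density in
$[1/\Lambda,\Lambda]$ with respect to $\nu_i$, and every $g$ in the span of
these densities satisfies
\begin{equation}\label{eq:sup}
 \|g\|_\infty\le\Lambda\|g\|_{L^2(\nu_i)}.
\end{equation}
Define $r\times r$ matrices $U_i(a)$, their mean and the \emph{weight} $w_i$
by
\[
 F_{i-1}M_i(a)=\nu_i(a)U_i(a)F_i,\qquad \bar U_i=\E_{\nu_i}U_i,\qquad
 w_i=1-\E_{\nu_i}|\det U_i|^{1/r}.
\]
The next lemma shows that a site which loses little volume acts almost as a
constant matrix.

\begin{lemma}\label{lem:site}
We have $0\le w_i\le1$. If $\Lambda w_i\le c$, then
\[
 |\det\bar U_i|\ge e^{-C\Lambda w_i},\qquad
 \max_a|U_i(a)-\bar U_i|^2\le C\Lambda^5w_i .
\]
\end{lemma}

\begin{proof}
We omit the index $i$ and take expectations under $\nu$. If nonnegative
matrices $M'(a)$ add up to a stochastic matrix, the triangle inequality
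gives $\sum_a\|F_{i-1}M'(a)\|_\circ\le1$. Put $\eta=1/\Lambda$. Apply this to
$M(a)$ and to the nonnegative matrices $(M(a)-\eta\nu(a)T)/(1-\eta)$. By
Lemma~\ref{lem:lewis},
\begin{equation}\label{eq:budget}
 \E\|U\|_*\le1,\qquad \E\|U-\eta\bar U\|_*\le1-\eta .
\end{equation}
Put $\rho=\|U\|_*$. Then $\rho\le\Lambda$, because $M(a)\le\Lambda\nu(a)T$
entrywise. Also $|\det U|^{1/r}\le\rho$, so $1-w\le\E\rho\le1$.

Let $O$ be the orthogonal factor in a polar decomposition of $U$. For
numbers in $[0,m]$, the arithmetic mean exceeds the geometric mean by at
least their variance divided by $2m$ \citep{cartwright}. Applied to the
singular values of $U$, this gives
\begin{equation}\label{eq:polar}
 \E|U-\rho O|^2\le C\Lambda\,\E(\rho-|\det U|^{1/r})\le C\Lambda w .
\end{equation}
Next, \eqref{eq:budget} gives
$1-w\le\E\tr(O^{\mathsf T}U)/r\le1-\eta+\eta\,\E\tr(O^{\mathsf T}\bar U)/r$.
Therefore
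\begin{equation}\label{eq:align}
 \E\tr(O^{\mathsf T}\bar U)/r\ge1-\Lambda w .
\end{equation}
Thus the singular values of $\bar U$ have mean in $[1-\Lambda w,1]$. By
\eqref{eq:polar} each is at most $1+C\sqrt{\Lambda w}$, so all of them are
$1+O(\sqrt{\Lambda w})$. The inequality $\log x\ge(x-1)-(x-1)^2$, valid
near $1$, now gives the bound on the determinant.

Write $\bar U=O_0\Sigma$ in polar form. The eigenvalues of $\Sigma$ are at
least $1/2$, so
\[
 \tr\Sigma-\tr(O^{\mathsf T}\bar U)
 =\tfrac12\tr\bigl((O-O_0)^{\mathsf T}(O-O_0)\Sigma\bigr)
 \ge\tfrac14|O-O_0|^2 .
\]
With \eqref{eq:align}, \eqref{eq:polar} and $\rho\le\Lambda$, we obtain
$\E|U-\rho O_0|^2\le C\Lambda^3w$.

It remains to see that $\rho$ is nearly constant. Write $\pi=yF_{i-1}$ and
put $\phi(Z)=yZF_i\one$. This linear functional has norm at most $r$, and
$\phi(U(a))=1$ for all $a$ by the choice of $\nu$. Since
$|\bar U-O_0|\le C\sqrt{\Lambda w}$, we have $\phi(O_0)\ge1/2$. Hence
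$|\rho-1/\phi(O_0)|\le C|U-\rho O_0|$, and
\[
 \E|U-\bar U|^2\le\E|U-O_0/\phi(O_0)|^2\le C\Lambda^3w .
\]
Apply \eqref{eq:sup} to the entries of $U-\bar U$.
\end{proof}

In the other direction, observing a stretch of large weight lowers the
rank.

\begin{lemma}\label{lem:drop}
Let $r\ge2$, and let $u<v$ be interior sites with
$w_{u+1}+\dots+w_v\ge2q$. Let $Z$ be the letters on a set of sites
containing $[u,v]$. There is a stochastic matrix $T'=T'(Z)$ of rank at most
$r-1$ such that
\[
 \E\bigl\|\P(S_v=\cdot\mid S_{u-1},Z)-T'(S_{u-1},\cdot)\bigr\|_1\le Ce^{-q}.
\]
\end{lemma}

\begin{proof}
Write $M_u(a)=W(a)F_u$. Lemma~\ref{lem:lewis} gives $\sum_a|W(a)|\le C$, and
\[
 M_{[u,v]}(x)=W(x_u)\Bigl(\prod_{i=u+1}^v\nu_i(x_i)U_i(x_i)\Bigr)F_v .
\]
The least singular value of the middle factor is at most the $r$th root of
its absolute determinant. The sum of these roots over $x_{u+1:v}$ is
$\prod(1-w_i)\le e^{-2q}$. So there are matrices $\tilde M(x)$ of rank at
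most $r-1$ with $\sum_x|M_{[u,v]}(x)-\tilde M(x)|\le Ce^{-2q}$.

Split a value of $Z$ as $(z^-,x,z^+)$. Its joint probability with
$(S_{u-1},S_v)=(s,s')$ is
\[
 \P(z^-,S_{u-1}=s)\,M_{[u,v]}(x)_{ss'}\,\P(z^+\mid S_v=s').
\]
Replacing $M_{[u,v]}$ by $\tilde M$ shows that the law of $(S_{u-1},S_v)$
given $Z$ is at $\ell^1$ distance $\zeta(Z)$ from a matrix of rank at most
$r-1$, where $\E\zeta\le Ce^{-2q}$.

If $\sqrt\zeta>1/(2K)$, take any stochastic $T'$ of rank one. Otherwise
consider the states $s$ with $\P(S_{u-1}=s\mid Z)>\sqrt\zeta$. There is at
least one. Their conditional transition rows are within $\sqrt\zeta$ of
vectors in a common space of dimension $r-1$. Rescale these vectors to have
sum one, and assign a copy of one of them to each remaining state. Then mix
every row with the uniform law, with weight $\min(1,C\sqrt\zeta)$, to make
it nonnegative. The rows still lie in an affine space of dimension at most
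$r-2$, so the resulting $T'$ has rank at most $r-1$. In both cases the
conditional error is at most $C\sqrt\zeta$, and $\E\sqrt\zeta\le Ce^{-q}$.
\end{proof}

\subsection{Blocks of small weight}

We must control a block under every boundary condition, including very
unlikely ones. The next lemma makes this possible. It says that a product
of matrices near the identity behaves like a polynomial of bounded degree,
with an error that is relative to the size of the function. We write
$\E_i$ and $\Var_i$ for mean and variance in coordinate $i$ of a product
space.

\begin{lemma}\label{lem:poly}
On a finite product space, let $Y_i=Y_i(x_i)$ be centered $r\times r$
matrices whose entries lie in linear spaces satisfying \eqref{eq:sup}.
Suppose that $\sum_i\max|Y_i|^2\le\Delta$. For a linear functional $\phi$
put
\[
 g=\phi\Bigl(\prod_i(\Id+Y_i)\Bigr)=\sum_\sigma g_\sigma,\qquad
 g_\sigma=\phi\Bigl(\prod_{i\in\sigma}Y_i\Bigr).
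\]
Let $\beta\ge4$, $D=r^2$, $t=4\beta\Lambda^2$ and $H=(2t^D)^{3/2}$. If
$t\Delta\le c$, then
\begin{gather}
 \|g\|_\beta^2+\sum_i\|g-\E_ig\|_\beta^2\le H^2\|g\|_1^2,\label{eq:H1}\\
 \Bigl\|\sum_{|\sigma|\ge D}z^{|\sigma|}g_\sigma\Bigr\|_\beta
 \le CH\sqrt{t\Delta}\,\|g\|_1\qquad(|z|\le2).\label{eq:H2}
\end{gather}
\end{lemma}

\begin{proof}
Take matrices $Z_1,\dots,Z_D$ of norm at most one. As in the iteration of
\citet{arnoldi}, put $W_0=\Id$ and let $W_j$ be the component of
$W_{j-1}Z_j$ orthogonal to $W_0,\dots,W_{j-1}$. The norms $|W_j|$ do not
increase, so the coefficients in these projections have absolute value at
most one. By induction, $W_j$ equals $Z_1\cdots Z_j$ plus a combination of
ordered products over proper subsets of $\{1,\dots,j\}$, and the absolute
values of all its coefficients add up to at most $3^j$. The space has
dimension $D$, so $W_D=0$.

Apply this identity to the first $D$ factors of $g_\sigma$, each divided by
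its norm. For $|\sigma|\ge D$ we get, pointwise,
\[
 g_\sigma^2\le9^D\sum_{\tau\subset\sigma,\ 1\le|\tau|\le D}
 g_{\sigma\setminus\tau}^2\prod_{i\in\tau}|Y_i|^2 .
\]
Hence $a_j=\sum_{|\sigma|=j}\|g_\sigma\|_2^2$ satisfies
$a_j\le9^D\sum_{k=1}^D\Delta^ka_{j-k}$ for $j\ge D$. It follows that
$\sum_{j\ge D}t^ja_j\le Ct\Delta\sum_{j\ge0}t^ja_j$. The $g_\sigma$ are
orthogonal, so for small $t\Delta$,
\begin{equation}\label{eq:levels}
 \sum_{j\ge0}t^ja_j\le2t^D\|g\|_2^2,\qquad
 \sum_{j\ge D}t^ja_j\le Ct^{D+1}\Delta\|g\|_2^2 .
\end{equation}

We use the inequality
$\|\xi+\xi'\|_\beta^2\le\|\xi\|_\beta^2+(\beta-1)\|\xi'\|_\beta^2$, valid for
$\beta\ge2$ when $\E[\xi'\mid\xi]=0$ \citep{rio}. We apply it in each
coordinate in turn. Applying \eqref{eq:sup} in each coordinate also gives
$\|g_\sigma\|_\infty\le\Lambda^{|\sigma|}\|g_\sigma\|_2$. Together these
yield the standard hypercontractive bound
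\begin{equation}\label{eq:hyper}
 \Bigl\|\sum_\sigma\gamma_\sigma g_\sigma\Bigr\|_\beta^2
 \le\sum_\sigma\gamma_\sigma^2(\beta\Lambda^2)^{|\sigma|}\|g_\sigma\|_2^2
\end{equation}
for all real $\gamma_\sigma$. Since $1+j\le4^j$, the left side of
\eqref{eq:H1} is at most $2t^D\|g\|_2^2$. H\"older's inequality
$\|g\|_2^3\le\|g\|_4^2\|g\|_1$ then gives $\|g\|_2\le2t^D\|g\|_1$. This
proves \eqref{eq:H1}, and \eqref{eq:H2} follows from \eqref{eq:levels} and
\eqref{eq:hyper}.
\end{proof}

For an interval $B=[u,v]$ of interior sites, let $\KK_B$ be the convex hull
of the laws proportional to $x\mapsto(\pi M_B(x))_s$, where $s$ is a state
and $\pi\in V_{u-1}$ is nonnegative. The extreme rays of the cone of such
$\pi$ have distinct supports. So $\KK_B$ is generated by at most $K2^K$ of
these laws.

\begin{lemma}\label{lem:block}
There are moderate numbers $1/\delta$ and $\Lambda'\ge\Lambda$, depending only
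on $K$, $r$, $\Lambda$ and $q$, with the following property. If $B$ is a single site, or has
total weight at most $\delta$, then there is a set $\GG_B$ of words such
that:
\begin{enumerate}
\item[\textup{(i)}] $\lambda(\GG_B)\ge1-e^{-q}$ for all $\lambda\in\KK_B$;
\item[\textup{(ii)}] the laws $\lambda(\cdot\mid\GG_B)$, $\lambda\in\KK_B$,
are $\Lambda'$-regular;
\item[\textup{(iii)}] if $\lambda\in\KK_B$ and $f\lambda$ lies in the span of
$\KK_B$, then on $\GG_B$,
\[
 \sum_{i\in B}\Var_\lambda(f\mid X_{B\setminus\{i\}})
 \le\Lambda'\Var_\lambda f .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a single site take the whole alphabet. Otherwise we work under
$\nu=\bigotimes_{i\in B}\nu_i$. Put $\beta=C_1\Lambda q$ with $C_1$ large,
and take $D,t,H$ as in Lemma~\ref{lem:poly}. These numbers are moderate.
Every smallness condition below holds for $\delta=(\Lambda q)^{-C_2}$ with
$C_2$ large enough.

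Let $\bar U_{u:i}=\bar U_u\cdots\bar U_i$. Since
$\bar U_{u:i}F_i=F_{u-1}T_u\cdots T_i$, we have $\|\bar U_{u:i}\|_*\le1$.
Lemma~\ref{lem:site} gives $|\det\bar U_{u:i}|\ge1/2$. So these matrices and
their inverses have norm at most $C$. With
$Y_i=\bar U_{u:i-1}(U_i-\bar U_i)\bar U_{u:i}^{-1}$,
\[
 U_u\cdots U_v=\Bigl(\prod_{i\in B}(\Id+Y_i)\Bigr)\bar U_{u:v},\qquad
 \sum_{i\in B}\max|Y_i|^2\le\Delta:=C\Lambda^5\delta .
\]
Let $\mathcal D$ be the space of $\nu$-densities of the span of $\KK_B$. It
has dimension at most $D$, and Lemma~\ref{lem:poly} applies to all its
members.

\smallskip\noindent\emph{(a) A lower bound on the densities.}
Let $g$ be the density of one of the generators of $\KK_B$, and put
$g^z=\sum_\sigma z^{|\sigma|}g_\sigma$. This amounts to replacing each
$M_i(a)$ by $zM_i(a)+(1-z)\nu_i(a)T_i$. Hence $g^z\ge0$ for
$1\le z\le1+1/\Lambda$. We claim that for each such $z$,
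\begin{equation}\label{eq:harnack}
 \nu(g^z>2eHg)\le4e^{-\beta}.
\end{equation}

Let $\Omega\subset B$ contain each site independently with probability
$1/z$. Put $g_\Omega^z=\E_\nu[g^z\mid X_\Omega]
=\sum_{\sigma\subset\Omega}z^{|\sigma|}g_\sigma$. For each word, the mean of
$g_\Omega^z$ over $\Omega$ is $g$. For fixed $\Omega$, the products
$\Pi_i=\prod_{j\in\Omega,\,j\le i}(\Id+zY_j)$ form a martingale. By
\eqref{eq:hyper}, each entry of $\Pi_v-\Id$ has squared $L^\beta$ norm at
most $e^{t\Delta}-1$. Doob's inequality gives $\max_i|\Pi_i-\Id|\le1/2$,
except with probability $e^{-\beta}$. On that event,
\[
 \prod_{i\in B}(\Id+zY_i)
 =\Bigl(\prod_{i\notin\Omega}(\Id+z\Pi_iY_i\Pi_i^{-1})\Bigr)\Pi_v .
\]
So \eqref{eq:H1} applies to $g^z$ conditionally on $X_\Omega$, with
$36\Delta$ in place of $\Delta$. The conditional $L^1$ norm is
$g^z_\Omega$. Therefore $g^z>eHg_\Omega^z$ has probability at most
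$2e^{-\beta}$. For each word, Markov's inequality gives
$g_\Omega^z\le2g$ with probability at least $1/2$ over $\Omega$. This proves
\eqref{eq:harnack}.

The polynomial $z\mapsto\sum_{|\sigma|<D}z^{|\sigma|}g_\sigma$ equals $1$ at
$z=0$. Use Lagrange interpolation at the points $1+j/(D\Lambda)$,
$0\le j<D$, together with \eqref{eq:harnack} and \eqref{eq:H2}. Outside a set
of measure $Ce^{-\beta}$ we find $1\le C\Lambda^DH(g+\sqrt{t\Delta})$. For
small $\delta$ this gives
\begin{equation}\label{eq:lower}
 g\ge c/(\Lambda^DH).
\end{equation}
A union bound over the generators makes \eqref{eq:lower} hold for all
densities in $\KK_B$ at once.

\smallskip\noindent\emph{(b) An upper bound.}
By \eqref{eq:H1}, $g^2+\sum_i\Var_ig$ has $L^{\beta/2}$ norm at most
$H^2\|g\|_1^2$. Apply Markov's inequality to an orthonormal basis of
$\mathcal D$, and then the Cauchy--Schwarz inequality. Outside a set of
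measure $Ce^{-\beta}$,
\begin{equation}\label{eq:upper}
 g^2+\sum_i\Var_ig\le CH^2\|g\|_2^2\le CH^4\|g\|_1^2
 \qquad\text{for all }g\in\mathcal D .
\end{equation}

\smallskip\noindent\emph{(c) Conclusion.}
Let $\GG_B$ be the set where \eqref{eq:lower} and \eqref{eq:upper} hold. For
$g\in\mathcal D$,
\[
 \|g\one_{\GG_B^c}\|_1\le CHe^{-\beta/2}\|g\|_1\le e^{-q}\|g\|_1
\]
by the choice of $C_1$. This gives (i). With \eqref{eq:lower} and
\eqref{eq:upper} it also gives (ii).

For (iii), subtract a constant so that $\E_\lambda f=0$. Let $g_0$ be the
density of $\lambda$ and put $g=fg_0\in\mathcal D$. Then
$\|g\|_1^2\le\Var_\lambda f$. Changing one letter changes $g_0$ by a factor
at most $\Lambda^2$. With $m_i=\E_ig/\E_ig_0$, we therefore have
\[
 \Var_\lambda(f\mid X_{B\setminus\{i\}})
 =\frac{1}{\E_ig_0}\,\E_i\frac{(g-m_ig_0)^2}{g_0}
 \le\frac{2\Lambda^4}{g_0^2}\bigl(\Var_ig+m_i^2\Var_ig_0\bigr).
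\]
By \eqref{eq:sup}, $|\E_ig|\le|g|+\Lambda\sqrt{\Var_ig}$. So on $\GG_B$ every
$|m_i|$ is at most a moderate multiple of $\|g\|_1$. Sum over $i$ and use
\eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
The two end sites contribute at most $1$ to $G$ and at most $2\Var f$ to
$\E G$. If $r=1$, each $V_i$ is spanned by a probability vector $\pi_i$, and
$\pi_{i-1}M_i(a)=\nu_i(a)\pi_i$. The interior letters then do not affect
$f$, and the claim follows.

Let $r\ge2$. Divide the interior sites into consecutive blocks from left to
right. If a block starts at a site of weight greater than $\delta$, it
consists of that site. Otherwise extend it as far as possible while its
weight is at most $\delta$. Lemma~\ref{lem:block} applies to every block, and
two consecutive blocks have total weight greater than $\delta$. Sort the
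blocks into classes by their index modulo the moderate number
$m=2\lceil(2q+2)/\delta\rceil+1$. Put
\[
 G^{(k)}=\sum_{B\text{ in class }k}\Var(f\mid X_{-B}).
\]
Given $X_{-B}$, the law $\lambda$ of $X_B$ lies in $\KK_B$. Summing over the
values of $(S_0,S_N)$ shows that $f\lambda$ lies in its span. By (i) and
(iii), outside an event of probability $Ne^{-q}$,
\begin{equation}\label{eq:split}
 \sum_{i=2}^{N-1}\Var(f\mid X_{-i})\le\Lambda'\sum_{k=1}^mG^{(k)} .
\end{equation}

Fix a nonempty class, with blocks $B_j=[u_j,v_j]$ for $j=1,\dots,N'$. Let $Z$
be all the letters outside these blocks. Put $S'_0=S_0$, $S'_{N'}=S_N$ and
$S'_j=S_{u_{j+1}-2}$ for $0<j<N'$. Given $Z$, the sequence
\[
 S'_0,\ S_{v_1},\ S'_1,\ S_{v_2},\ \dots,\ S_{v_{N'}},\ S'_{N'}
\]
is a Markov chain. Given this chain as well, the words $X_{B_j}$ are
independent, and the law of $X_{B_j}$ depends only on $(S'_{j-1},S_{v_j})$.
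It belongs to $\KK_{B_j}$, because the observed site $u_j-1$ lies between
$S'_{j-1}$ and the block. Summing out the states $S_{v_j}$ gives a hidden
Markov model with states $S'_j$ and letters $X_{B_j}$. For this model, the
variables in \eqref{eq:G} are $f$ and $G^{(k)}$.

We modify this model in two ways. First, we condition the law of each word
$X_{B_j}$, given $(S'_{j-1},S_{v_j})$, on $\GG_{B_j}$. Second, for $j<N'$ we
replace the transition from $S_{v_j}$ to $S'_j$ by the matrix of
Lemma~\ref{lem:drop}. That lemma applies to $[v_j+1,u_{j+1}-2]$, since the
gap between the two blocks has weight at least $2q+2$. The rows of the new
transfer matrices lie in the row space of this matrix. The new emission
laws are mixtures of the laws in (ii), where on transitions of probability
zero we use any of those laws. Hence the modified model has type
$(r-1,\Lambda')$. A step by step coupling shows that its total variation
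distance $\zeta(Z)$ from the unmodified model satisfies
$\E\zeta\le CNe^{-q}$.

For two laws $P,\tilde P$ on a finite space and a function $0\le\xi\le1$,
summing over the atoms of a $\sigma$-field $\mathcal F$ gives
\[
 \E_P\bigl|\E_P[\xi\mid\mathcal F]-\E_{\tilde P}[\xi\mid\mathcal F]\bigr|
 \le\|P-\tilde P\|_1 .
\]
So the modification changes $f$, its variance and each conditional variance
by at most $C\zeta$ in mean. It changes the mean of $(G^{(k)}-x)_+$, for any
$x\ge0$, by at most $CN\zeta$. Put $\Gamma'=(\Lambda'q)^{b_{r-1}}$. The
induction hypothesis and $\E\Var(f\mid Z)\le\Var f$ give
\[
 \E(G^{(k)}-\theta\Gamma')_+
 \le\Gamma'\bigl[(1-\theta)\Var f+CN^2e^{-q}\bigr].
\]
Sum over $k$, use \eqref{eq:split}, and use $G\le N$ on the exceptional
event. The claim follows for any $\Gamma\ge Cm\Lambda'\Gamma'$, and this last
number is moderate.
\end{proof}

Theorem~\ref{thm:main} follows by taking $r=K$, $\Lambda=1/\alpha$ and
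$q=C\log(2N/\eps)$, with $C=C(K,\alpha)$ so large that
$(\Lambda q)^{b_K}N^2e^{-q}\le\eps$.

\section{Proofs of Theorems~\ref{thm:size} and~\ref{thm:est}}
\label{sec:rest}

We first use Theorem~\ref{thm:main} to compare two models. If $P$ and $Q$
have two-sided conditional laws $p_i$ and $q_i$, put
$W(P,Q)=\sum_i|p_i-q_i|^2$. This is a function of the word $X$, bounded by
twice its length.

\begin{lemma}\label{lem:two}
Let $P,Q\in\HH_N(K,\alpha)$, $0<\eps\le1/2$ and
$\mathcal A=\{Q(X)\ge\eps P(X)\}$. With $W=W(P,Q)$ and
$\Gamma=C\log^b(2N/\eps)$,
\[
 \E_P[(W-\Gamma)_+\one_{\mathcal A}]\le\eps,\qquad
 \E_P[W\one_{\mathcal A}]\le\Gamma h^2(P,Q)+\eps .
\]
\end{lemma}

\begin{proof}
For $t>0$ the mixture $(tP+Q)/(1+t)$ lies in $\HH_N(2K,\alpha)$. The
posterior probability of its first component is $f=tP/(tP+Q)$. With
$f_i=\E[f\mid X_{-i}]$, Bayes' formula gives
\[
 \Var(f\mid X_{-i})=f_i^2(1-f_i)^2
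 \sum_a\frac{(p_i(a)-q_i(a))^2}{f_ip_i(a)+(1-f_i)q_i(a)} .
\]
The odds of $f_i$ and of $f$ differ by a factor at most $1/\alpha$. So
$W\le CG$ on $\mathcal A_t=\{t/2\le Q/P\le2t\}$. Also, $P$ is at most $1+1/t$
times the mixture.

Apply Theorem~\ref{thm:main} with a sufficiently high fixed power of
$\eps/(2N)$ in place of $\eps$. The values of $Q/P$ in $[\eps,8N/\eps]$ are
covered by $C\log(2N/\eps)$ sets $\mathcal A_t$ with $t\ge\eps$. Larger
values have $P$-probability at most $\eps/(8N)$. This proves the first
bound, even with $\eps/2$ on the right.

For $t=1$ we have $\Var f\le Ch^2(P,Q)$, so
$\E_P[W\one_{\mathcal A_1}]\le\Gamma h^2(P,Q)+\eps/2$. On
$\mathcal A\setminus\mathcal A_1$ use the first bound and
$P(\mathcal A_1^c)\le Ch^2(P,Q)$. Enlarging $C$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We start with the one-sided bound of \citet{sharan}. The error $e_i(L)$
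decreases in $L$. By the chain rule,
$\sum_{i=j+1}^{j+L}e_i(L)\le I(X_{1:j};X_{j+1:j+L})\le\log K$. Also
$e_i(L)=0$ for $i\le L$. Hence
\begin{equation}\label{eq:onesided}
 \bar e(L)\le(\log K)/L .
\end{equation}
Thus (b) follows from (a).

\smallskip\noindent\emph{(a) Upper bound.}
Choose $k_0$ with $L\le2^{k_0}<2L$. For $k\ge k_0$ put
$\eps_k=\min(\eps,2^{-k}\log K)$, so that $\bar e(2^k)\le\eps_k$. Let $B$ be a
dyadic interval of level $k$. The windows $J=J_k(i)$ and $J'=J_{k+1}(i)$ are
the same for all $i\in B$. Let $P'$ and $Q'$ be the laws of $X_B$ given
$X_{J'\setminus B}$ and given $X_{J\setminus B}$. Then
$W(P',Q')=\sum_{i\in B}|p_i^{J'}-p_i^J|^2$.

Both laws are mixtures over the pair $\mathbf s$ of hidden states at the
ends of $B$. Therefore
\[
 \max_x\frac{P'(x)}{Q'(x)}\le\sum_{\mathbf s}
 \frac{\P(\mathbf s\mid X_{J'\setminus B})}
      {\P(\mathbf s\mid X_{J\setminus B})},
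\]
with $0/0=0$. The right side has mean at most $K^2$. So
$Q'(X_B)<\eps_kP'(X_B)$ has probability at most $K^2\eps_k$. Note that
$|B|\le(\log K)/\eps_k$, and that $h^2$ is at most the Kullback--Leibler
divergence. Lemma~\ref{lem:two} gives
\[
 \sum_{i\in B}\E|p_i^{J'}-p_i^J|^2\le
 C\log^b(1/\eps_k)\,I(X_B;X_{J'\setminus J}\mid X_{J\setminus B})
 +C|B|\eps_k .
\]
Under the Markov approximation of order $2^k$ to $P_{J'}$, the law of $X_B$
given the other letters depends only on $X_{J\setminus B}$. So the
information above is at most the divergence of $P_{J'}$ from that
approximation, which is at most $\sum_{i\in J'}e_i(2^k)$. As $B$ varies, each
site is counted at most six times. By \eqref{eq:windows} and the
orthogonality of martingale increments,
\[
 \bar d(4L)\le\frac1N\sum_i\sum_{k\ge k_0}
 \E|p_i^{J_{k+1}(i)}-p_i^{J_k(i)}|^2
 \le C\sum_{k\ge k_0}\eps_k\log^b(1/\eps_k)
 \le C\eps\log^{b+1}(1/\eps).
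\]

\smallskip\noindent\emph{(c) Lower bound.}
We use a noisy form of secret sharing along a formula \citep{benaloh}. A
code of level $0$ emits a sign $\xi$, flipped with probability $\alpha$. A
code of level $j+1$ consists of $m_j$ rounds, independent given $\xi$. Each
round draws $\ell$ signs uniformly subject to their product being $\xi$, and
sends each of them by a code of level $j$. For a code of level $k$, the
hidden state records the sign being sent at each level, and the partial
product at each positive level. This takes $2^{2k+1}$ states.

Let $\xi$ be uniform and let $\mu$ be its posterior mean given the word. For
the code of level $j$ put
\[
 \theta_j=\E\mu^2,\qquad G_j=\sum_i\E\Var(\mu\mid X_{-i}).
\]
Then $G_0=\theta_0=(1-2\alpha)^2$. In a single round the $\ell$ signs are
independent and uniform, so the posterior means multiply. The two
quantities for a round are $\theta=\theta_j^\ell$ and
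$\ell\theta_j^{\ell-1}G_j\ge\ell\theta G_j$. Take $m_j=\lceil1/\theta\rceil$.
The affinity $\E\sqrt{1-\mu^2}$ is multiplicative over rounds, and it lies
between $1-\E\mu^2$ and $(1-\E\mu^2)^{1/2}$. If $\theta\le1/2$, this gives
$1/3\le\theta_{j+1}\le63/64$. For large $\ell$ this holds at every level.

Let $\mu$ come from one round and $\mu'$ from all the others. Then
$\theta_{j+1}$ is the mean of $(\mu+\mu')^2/(1+\mu\mu')$ under the product of
their marginal laws. The second derivative of this function in $\mu$ is
\[
 \frac{2(1-\mu'^2)^2}{(1+\mu\mu')^3}\ge\frac{(1-\mu'^2)^2}{4},
\]
and $\E(1-\mu'^2)^2\ge64^{-2}$. Deleting a letter of the round replaces $\mu$
by its conditional mean. The resulting decrease of $\theta_{j+1}$ is the
contribution of that letter to $G_{j+1}$. Hence
$G_{j+1}\ge cm_j\ell\theta G_j\ge c\ell G_j$. The length grows by a factor at
most $C^\ell$ per level. With $\ell=\lfloor c\log L\rfloor$, the code of
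level $k$ has length at most $L$ and $G_k\ge c(\log L)^k$.

Pad this code with independent uniform signs up to site $2L$. At site
$N=2L+1$, emit a new noisy copy of $\xi$. For $i\le L$, \eqref{eq:cmi} and
Pinsker's inequality give
\[
 d_i([i-L,i+L])\ge d_i([1,2L])
 \ge\alpha I(X_i;X_N\mid X_{-\{i,N\}})
 \ge c\,\E\Var(\mu\mid X_{-\{i,N\}}),
\]
where $\mu=\E[\xi\mid X_{1:2L}]$. Summing over $i$ gives
$\bar d(L)\ge cG_k/L$.
\end{proof}

For estimation we must also control the words to which $Q$ gives too little
probability. We do so by passing to shorter intervals.

\begin{proposition}\label{prop:multi}
Let $P,Q\in\HH_N(K,\alpha)$. Suppose that all initial and transition
probabilities of $Q$ are at least $\eps>0$. Then
\[
 \E_PW(P,Q)\le C\log^b(2N/\eps)\sum_{B\in\mathcal T([1,N])}h^2(P_B,Q_B)+2\eps .
\]
\end{proposition}

\begin{proof}
Call $B$ \emph{bad} if $Q_B(X_B)<P_B(X_B)/2$, and \emph{good} otherwise. Then
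$P(B\text{ bad})\le Ch^2(P_B,Q_B)$. Put $W_B=\sum_{i\in B}|p_i-q_i|^2$,
$\eps'=c\eps^4/N^2$ and $\Gamma=C\log^b(2N/\eps')$. We claim that
\begin{equation}\label{eq:good}
 \E_P[(W_B-C\Gamma)_+\one\{B\text{ good}\}]\le CN\eps'/\eps^3 .
\end{equation}

Let $Q^{\mathbf s}$ be the law of $X_B$ under $Q$ given the pair $\mathbf s$
of hidden states at the ends of $B$. For $i\in B$, $q_i$ is a mixture of the
two-sided conditional laws of the $Q^{\mathbf s}$. The weights are
$Q(\mathbf s\mid X_{-i})\le Q(\mathbf s\mid X)/\alpha$. Call $\mathbf s$
\emph{light} if $Q^{\mathbf s}(X_B)<\eps'P_B(X_B)$. By convexity,
\begin{equation}\label{eq:light}
 \sum_{i\in B}|q_i-p_i^B|^2\le
 \sum_{\mathbf s\text{ not light}}W(P_B,Q^{\mathbf s})
 +\frac{2N}{\alpha}\sum_{\mathbf s\text{ light}}Q(\mathbf s\mid X).
\end{equation}
The first bound of Lemma~\ref{lem:two} applies to each term of the first
sum. The transfer matrices of $Q$ have entries in $[\alpha\eps,1]$, and each
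state has probability at least $\eps$. So $Q(X_{-B}\mid\mathbf s)$ varies
with $\mathbf s$ by a factor at most $C\eps^{-3}$. If $B$ is good and
$\mathbf s$ is light, then
\[
 Q(\mathbf s\mid X)\le C\eps^{-3}Q^{\mathbf s}(X_B)/Q_B(X_B)
 \le C\eps'/\eps^3 .
\]
Inequality \eqref{eq:light} also holds with $P$ in place of $Q$. In that case
the light pairs have expected total weight
$\sum_{\mathbf s}P(\mathbf s)P^{\mathbf s}(P^{\mathbf s}<\eps'P_B)\le\eps'$.
The triangle inequality now gives \eqref{eq:good}.

On the event that $[1,N]$ is good, use the second bound of
Lemma~\ref{lem:two}. Otherwise, keep halving the bad intervals. This
partitions $[1,N]$ into bad single sites, each contributing at most $2$, and
good intervals whose parents are bad. The number of parts is at most twice
the number of bad intervals. Finally, the sum of \eqref{eq:good} over the
fewer than $2N$ intervals is at most $\eps$, by the choice of $\eps'$.
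\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $P^\circ$ be a net point within $n^{-2}$ of $P_B$. At a cost $1/n$ in
total variation, the first $n$ individuals may be taken to have law
$P^\circ$ on $B$. A net point $Q$ then has likelihood at least that of
$P^\circ$ with probability at most $\exp(-nh^2(P^\circ,Q)/2)$. A union bound
gives $\E h^2(P_B,\tilde Q_B)\le C|B|(\log n)/n$.

Fix a window $J$, so that $|J|\le3n$. Mix the initial law and the transition
rows of $P_J$ with the uniform law, with weight $n^{-2}$. The result is a
candidate for $\hat Q^J$ within $C/n$ of $P_J$ in total variation. The
triangle inequality gives
\[
 \E\sum_{B\in\mathcal T(J)}h^2(P_B,\hat Q^J_B)\le C|J|(\log n)^2/n .
\]
Apply Proposition~\ref{prop:multi} on $J$ with $\eps=1/(Kn^2)$. Each site
lies in at most three windows of a given level. So for every $k\le k_*$,
\begin{equation}\label{eq:levelrisk}
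 \frac1N\sum_i\E|\hat p_i^{\,k}-p_i^{J_k(i)}|^2\le C(\log n)^b/n .
\end{equation}
Taking $k=k_*$ and using Theorem~\ref{thm:size}(b) proves \eqref{eq:risk}.

If $\hat m$ is the average of $n$ independent copies of a variable in $[0,2]$
with mean $m$, then $\E(\sqrt{\hat m}-\sqrt m)^2\le2/n$. Apply this given the
first $n$ individuals. With \eqref{eq:risk}, \eqref{eq:levelrisk} and the
triangle inequality in $L^2(P)$, we get
\[
 \frac1N\sum_i\E\max_{k\le k_*}
 \Bigl(\sqrt{\hat d_i^{\,k}}-\sqrt{d_i(J_k(i))}\Bigr)^2
 \le C(\log n)^{b+1}/n .
\]
By Markov's inequality, all these differences are at most $\sqrt\eps/2$ in
absolute value, except at an expected fraction $C(\log n)^{b+1}/(n\eps)$ of
the sites. At each remaining site the selected window has defect at most
$9\eps/4$. Moreover, $k_*$ passes the test $\hat d_i^{\,k}\le\eps$, and so does
every $k\le k_*$ with $2^k\ge R_i(\eps/4)$. By \eqref{eq:windows}, these facts
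give \eqref{eq:range}.
\end{proof}

\section*{Discussion}

Short two-sided neighborhoods do not require the hidden chain to mix. With
a fixed number of states and a positive error rate, they exist at most
sites, and they can be found from a sample whose size depends on the
precision and not on their length.

The results concern rates. The exponent $b$ produced by the induction is far
too large for numerical use, while Theorem~\ref{thm:size}(c) shows only that
it must be at least of order $\log K$. Its true growth is open. The
estimator solves nonconvex fitting problems, and we give no efficient
algorithm for it. It also returns a single radius for each site rather than
separate left and right ranges. Finally, missing calls can be treated as an
extra letter when all letters keep probability at least $\alpha$, but the
proof does not cover missing data without genotyping error.

\end{document}
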